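\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\def\B{{\mathbb{B}}}
\def\R{{\mathbb{R}}}
\def\Z{{\mathbb{Z}}}
\def\E{{\mathbb{E}}}
\def\Cu{{\overline C}}
\def\Cl{{\underline C}}
\def\Vu{{\overline V}}
\def\bs{{\bar\sigma}}
\def\conv{{\rm conv}}
\def\gap{{\rm gap}}
\allowdisplaybreaks

\begin{document}

\title{\bf The Strength of Sparse Inequalities for the Unit Commitment Polytope with Unequal Ramp Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how closely the unit commitment polytope is approximated by its valid inequalities with at most $m$ generation variables. The gap of this family is the factor by which the generation above the minimum level must be scaled down, with the commitment variables unchanged, to reach the convex hull. Let $r$ be the ratio of the ramp-down rate to the ramp-up rate. We show that 1) for $m=2$ the gap is at most an explicit number $\gamma(r)$, whatever the horizon, the capacity, and the minimum-up/-down times; 2) for every $r$, all minimum-up/-down times, and every fixed $m\ge2$, the worst-case gap is exactly $\gamma(r)$, so no bounded number of generation variables improves on two; and 3) $\gamma(r)\sim r/\ln r$ as $r\to\infty$, although two variables give the exact convex hull once the ramp-down constraints are removed. For a generator that can cross its operating range in $k$ periods, the gap is also at most $1+(k-1)/m$.
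\end{abstract}

\section{Introduction}\label{sec:intro}

Consider one generator over $T$ periods, with minimum-up and minimum-down times $L,\ell\ge1$ and generation bounds $0\le\Cl<\Cu$. Its ramp-up and ramp-down rates are $V^+,V^->0$, and its start-up and shut-down limits are $\Vu^+,\Vu^-$. The variables $x$, $y$, and $u$ record the generation amount, the online status, and the start-ups. Let $P$ be the set of all $(x,y,u)\in\R_+^T\times\B^T\times\B^{T-1}$ such that
\begin{subequations}
\begin{align}
&\textstyle\sum_{i=t-L+1}^t u_i\le y_t, &&\forall t\in[L+1,T]_\Z,\label{eq:up}\\
&\textstyle\sum_{i=t-\ell+1}^t u_i\le 1-y_{t-\ell}, &&\forall t\in[\ell+1,T]_\Z,\\
&y_t-y_{t-1}\le u_t, &&\forall t\in[2,T]_\Z,\label{eq:logic}\\
&\Cl y_t\le x_t\le\Cu y_t, &&\forall t\in[1,T]_\Z,\\
&x_t-x_{t-1}\le V^+y_{t-1}+\Vu^+(1-y_{t-1}), &&\forall t\in[2,T]_\Z,\\
&x_{t-1}-x_t\le V^-y_t+\Vu^-(1-y_t), &&\forall t\in[2,T]_\Z.
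\end{align}
\end{subequations}
Here $[a,b]_\Z=[a,b]\cap\Z$, and \eqref{eq:up}--\eqref{eq:logic} are the constraints of \cite{RT}. We assume $T>\max\{L,\ell\}$ and $\Cl\le\Vu^\pm\le\Cl+V^\pm$. The latter is the usual condition on thermal generators \cite{PG17,TPL}.

Pan and Guan \cite{PG17} study the two ends of this family for general $T$. At one end the two rates are equal, and they treat the cases in which $\Cu-\Cl$ is once or twice the ramp rate. At the other end are the ramping-up polytope $P^U$, obtained with $V^-=\Cu-\Cl$ and $\Vu^-=\Cu$, and its mirror image $P^D$. In all of their descriptions, no inequality contains more than two generation variables. We ask how much such inequalities lose on the rest of the family, and whether allowing three, four, or $m$ generation variables recovers the loss.

Let $Q_m$ be the set of real points that satisfy every inequality valid for $P$ with at most $m$ nonzero coefficients on $x$. The coefficients on $y$ and $u$ are unrestricted, and the $m$ periods need not be close together. Define
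\[
\gap_m:=\inf\Bigl\{\gamma'\ge1:\ \Bigl(\Cl y+\frac{x-\Cl y}{\gamma'},\,y,\,u\Bigr)\in\conv(P)\ \text{ for all }(x,y,u)\in Q_m\Bigr\}.
\]
Thus $\gap_m=1$ if and only if $Q_m=\conv(P)$. We measure generation in units of $V^++V^-$ and write
\[
r=V^-/V^+,\qquad A=V^+=\frac1{1+r},\qquad B=V^-=\frac r{1+r},\qquad R=\Cu-\Cl .
\]
The answer is the number $\gamma(r)$ given by
\begin{equation}\label{eq:gamma}
\frac1{\gamma(r)}=\max_{0<K\le A^BB^A}K\int_{z_0}^{z_1}\frac{dz}{z^B(1-z)^A},\qquad
\frac{z_0}{1-z_0}=\Bigl(\frac KB\Bigr)^{1/B},\quad \frac{z_1}{1-z_1}=\Bigl(\frac AK\Bigr)^{1/A}.
\end{equation}
Theorems \ref{thm:upper} and \ref{thm:lower} show that, for every choice of $r$, $L$, $\ell$, $\Vu^\pm$, and $m\ge2$,
\[
\sup_{T,\,R}\ \gap_m=\gamma(r).
\]
We have $\gamma(1)\approx3.06$ and $\gamma(r)\sim r/\ln r$. Hence the exactness of two-variable inequalities for $P^U$ does not persist, even approximately, when ramping down is much faster than ramping up but is still slow relative to the capacity. Theorem \ref{thm:fast} gives better bounds for fast generators.

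Earlier work in the original variables provides convex hulls for two or three periods \cite{DKRA,PG16} and for generators without ramping limits in the stable region \cite{GMR}. It also provides multi-period inequalities with up to three generation variables \cite{DKRA,PG16}; see \cite{EAWM,TPL} for recent developments. Exact extended formulations, based on online intervals, appear in \cite{BFGT,GPZ,KOW}. We know of no earlier worst-case guarantee for the inequalities in the original variables that is independent of the horizon and the capacity. Our guarantee concerns the whole family defining $Q_2$, while our lower bound applies to every subfamily of $Q_m$.

Measuring a class of inequalities by a scaling factor follows \cite{G}, and sparse closures of general polytopes are studied in \cite{DMW}. The idea that pairwise bounds may control a Minkowski sum up to a constant comes from the $K$-divisibility theorem of interpolation theory \cite{AC,BK}. For bounded and Lipschitz functions, that theorem corresponds to generators with equal ramp rates that never start up or shut down. We do not use it in the proofs.

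\section{The Structure of conv($P$) for Fixed Commitment Variables}\label{sec:fiber}

Put $p=x-\Cl y$. For an online interval $I=[a,b]_\Z$, let $\alpha=a-(\Vu^+-\Cl)/A$ and $\beta=b+(\Vu^--\Cl)/B$, except that $\alpha=-\infty$ if $a=1$ and $\beta=+\infty$ if $b=T$. Define
\begin{align}
h_I(t)&=\min\{R,\ A(t-\alpha)^+,\ B(\beta-t)^+\},\qquad t\in\R,\label{eq:h}\\
D_I&=\{p\in\R^T:\ 0\le p_t\le h_I(t),\ -B\le p_t-p_{t-1}\le A\ \text{ for all } t\}.\nonumber
\end{align}
With $d(s,t)=\max\{A(t-s),B(s-t)\}$, we have $h_I(t)-h_I(s)\le d(s,t)$, and
\begin{equation}\label{eq:pair}
p_t-p_s\le\min\{d(s,t),h_I(t)\}\qquad\text{for all }p\in D_I.
\end{equation}

A \emph{schedule} is a binary solution $(y,u)$ of \eqref{eq:up}--\eqref{eq:logic}. Equivalently, $u$ marks the start-ups of $y$, and each maximal online (offline) interval containing neither $1$ nor $T$ has at least $L$ ($\ell$) periods. Since $\Vu^\pm\le\Cl+V^\pm$, the vectors $p$ that are feasible for a schedule form the Minkowski sum of the sets $D_I$ over its maximal online intervals.

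When $(y,u)$ is represented as a convex combination of schedules, let $\lambda_I$ be the total weight of the schedules that have $I$ as a maximal online interval. Two intervals $[a,b]_\Z$ and $[a',b']_\Z$ \emph{cross} if $a<a'$ and $a'+L-1\le b<b'$. A representation is \emph{uncrossed} if no two intervals of positive weight cross. The next proof is an exchange argument of Monge type \cite{H}.

\begin{proposition}\label{prop:fiber}
Every convex combination $(y,u)$ of schedules has an uncrossed representation. All such representations have the same weights $\lambda_I$, and
\[
\{p:(\Cl y+p,y,u)\in\conv(P)\}=\sum_I\lambda_ID_I .
\]
\end{proposition}

\begin{proof}
The left side is the union of the sets $\sum_I\lambda_ID_I$ over all representations. Fix a vector $p$ in it. The representations whose set contains $p$ form a compact family. Choose one that maximizes $\sum_I\lambda_I|I|^2$.

Suppose that $[a,b]_\Z$ and $[a',b']_\Z$ have positive weight and cross. Take a small equal weight of two schedules containing them, and exchange the parts after period $b$. This gives two schedules and preserves $(y,u)$. The two intervals become $[a,b']_\Z$ and $[a',b]_\Z$, and all other intervals are kept. Taking coordinatewise maxima and minima shows that
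\[
D_{[a,b]}+D_{[a',b']}\subseteq D_{[a,b']}+D_{[a',b]}.
\]
The new set therefore contains $p$, while $\sum_I\lambda_I|I|^2$ has increased. So the chosen representation is uncrossed.

It remains to prove uniqueness. The vector $(y,u)$ determines the total weight of the intervals starting at each $a$ and of those ending at each $b$. Consider $b=1,\dots,T-1$ in turn. The weight ending at $b$ must come from the unused weight of the starts $a$ with $a=1$ or $a\le b-L+1$. It must exhaust the later starts before it uses an earlier one, since otherwise two intervals cross. This determines the weights of the intervals ending at $b$. All remaining weight ends at $T$.
\end{proof}

From now on, $\lambda_I$ denotes these weights. By projection, a point lies in $Q_m$ if and only if $(y,u)$ is a convex combination of schedules and, on each set of at most $m$ periods, $p$ agrees with some vector of $\sum_I\lambda_ID_I$.

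For $Z,E\in\R^{T+1}$, indexed from $0$ and satisfying $E_0=Z_0$ and $E_T=Z_T$, put
\[
\Gamma_I(Z,E)=\sum_{t=1}^Th_I(t)(E_t-E_{t-1})^++\sum_{t=1}^{T-1}\bigl[B(Z_t-E_t)^++A(E_t-Z_t)^+\bigr].
\]
The standard level set argument (see, e.g., \cite{Lo}) lets us restrict attention to binary $Z$ and $E$.

\begin{proposition}\label{prop:level}
Let $\gamma'>0$. Suppose that
\begin{equation}\label{eq:test}
\sum_{t=1}^T(Z_t-Z_{t-1})p_t\le\gamma'\sum_I\lambda_I\Gamma_I(Z,E^I)
\end{equation}
for all binary $Z$ and all binary $E^I$ that agree with $Z$ at $0$ and $T$. Then $p/\gamma'\in\sum_I\lambda_ID_I$.
\end{proposition}

\begin{proof}
Take $c\in\R^T$ and let $Z_t=\sum_{i\le t}c_i$. For every $E$ with the same end values and every $p'\in\R^T$,
\[
c\cdot p'=\sum_{t=1}^T(E_t-E_{t-1})p'_t+\sum_{t=1}^{T-1}(Z_t-E_t)(p'_t-p'_{t+1}).
\]
Linear programming duality thus gives a real vector $E^I$ with $\max_{p'\in D_I}c\cdot p'=\Gamma_I(Z,E^I)$. Apply \eqref{eq:test} to the indicator vectors of $\{Z>s\}$ and $\{E^I>s\}$, and integrate over $s\in\R$. Since $(a-b)^+=\int({\bf1}_{a>s}-{\bf1}_{b>s})^+ds$, we obtain $c\cdot p\le\gamma'\sum_I\lambda_I\max_{p'\in D_I}c\cdot p'$. This holds for every $c$, which proves the claim.
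\end{proof}

\section{An Upper Bound on the Gap with General $T$ Time Periods}\label{sec:upper}

For binary $Z$, the left side of \eqref{eq:test} is an alternating sum. We will pair its positive and negative terms at random and bound each pair by \eqref{eq:pair}. The same pairing has to be good for all intervals $I$ at once. We first choose its parameters.

The expression maximized in \eqref{eq:gamma} tends to zero at both ends of the range of $K$. Fix a maximizer $K$, which is therefore interior, and write $\gamma=\gamma(r)$. For $z\in[z_0,z_1]$, define
\[
\kappa=Kz^{-B}(1-z)^{-A},\qquad\sigma=\kappa z,\qquad\bs=\kappa(1-z),\qquad\theta=\gamma\int_{z_0}^z\kappa .
\]
Then $\theta$ increases from $0$ to $1$. We regard all these quantities as functions of $\theta$, and a dot denotes $d/d\theta$. Directly from the definitions,
\begin{equation}\label{eq:ode}
\dot z=\frac1{\gamma\kappa},\qquad\dot\sigma=\frac A{\gamma(1-z)},\qquad\dot\bs=-\frac B{\gamma z},\qquad\sigma(1)=A,\qquad\bs(0)=B .
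\end{equation}
In particular, $0<\sigma\le A$ and $0<\bs\le B$. We have $K\,dz_0/dK=z_0(1-z_0)/B$ and $K\,dz_1/dK=-z_1(1-z_1)/A$, so the first-order condition in \eqref{eq:gamma} reads
\begin{equation}\label{eq:foc}
1/\gamma=z_0+1-z_1 .
\end{equation}
Hence $\gamma>1$. The function $Y=\gamma\kappa z(1-z)$ satisfies
\begin{equation}\label{eq:Y}
\dot Y=A-z,\qquad Y(0)=\gamma Bz_0,\qquad Y(1)=\gamma A(1-z_1).
\end{equation}

\begin{proposition}\label{prop:tilt}
There is a continuous, strictly increasing function $\tau$ on $[0,1]$ such that
\begin{equation}\label{eq:tilt}
\gamma(1-z)(\sigma-\tau)\ge B(1-\theta)\qquad\text{and}\qquad\gamma z(\bs+\tau)\ge A\theta .
\end{equation}
\end{proposition}

\begin{proof}
Define $\tau$ by equality in the first condition. The second becomes
\[
Y\ge Bz(1-\theta)+A(1-z)\theta=AB-(A-z)(B-\theta).
\]
By \eqref{eq:Y}, $Y$ is concave. Together with \eqref{eq:foc}, this gives the required inequality:
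\[
Y(\theta)+(A-z)(B-\theta)\ge Y(B)\ge A\,Y(0)+B\,Y(1)=AB .
\]
Finally, \eqref{eq:ode} yields $\dot\tau=(\bs+\tau)/(\gamma(1-z)\kappa)$, which is positive for $\theta>0$.
\end{proof}

Now take real numbers $w_0<v_1<w_1<\dots<v_n<w_n$. We call the $v_i$ \emph{peaks} and the $w_i$ \emph{valleys}. For $X\subseteq\R$, let $|X|_\uparrow$ be the length of the part of $X$ in $\bigcup_i(w_{i-1},v_i)$, and let $|X|_\downarrow$ be the length of its part in $\bigcup_i(v_i,w_i)$.

\begin{proposition}\label{prop:match}
There is a random injection $\pi$ from the peaks to the valleys such that, with $\delta_v=d(\pi(v),v)$,
\begin{align}
\E\sum_{v\ge s}\min\{\delta_v,B(g-v)^+\}&\le\gamma B\,|[s,g]|_\downarrow&&\text{for all }s\le g,\label{eq:right}\\
\E\sum_{v\le s}\min\{\delta_v,A(v-g)^+\}&\le\gamma A\,|[g,s]|_\uparrow&&\text{for all }g\le s.\label{eq:left}
\end{align}
\end{proposition}

\begin{proof}
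\emph{Step 1: the construction.} Let $S$ be a continuous function with slope $A$ on each $(w_{i-1},v_i)$ and slope $-B$ on each $(v_i,w_i)$. Put $S_\zeta(t)=S(t)-\zeta t$. We will often use the following fact:
\begin{equation}\label{eq:mono}
\text{if $a<b$ and $S_\zeta(b)\le S_\zeta(a)$, then $S_{\zeta'}(b)<S_{\zeta'}(a)$ for all $\zeta'>\zeta$.}
\end{equation}
Given $\theta$, order the peaks by $S_\tau$, and order the valleys in two ways, by $S_\sigma$ and by $S_{-\bs}$. Since $\tau$, $\sigma$, and $-\bs$ are strictly increasing, ties occur for only finitely many $\theta$. At those values we allow any linear orders that break the ties.

A \emph{block} is a consecutive part of the list $w_0,v_1,\dots,w_n$ that begins and ends with a valley. For a block $X$, let $e^+(X)$ be its lowest valley for $S_\sigma$, and let $e^-(X)$ be its lowest valley for $S_{-\bs}$. Given a valley $e\in X$, we define a matching $\pi[X,e]$ of the peaks of $X$ to its valleys other than $e$. It is empty if $X=\{e\}$. Otherwise write $X=(X',v,X'')$, where $v$ is the highest peak, as in a Cartesian tree \cite{V}.
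\begin{itemize}
\item[1)] If $e\in X''$, match $v$ to $e^+(X')$, and use $\pi[X',e^+(X')]$ and $\pi[X'',e]$.
\item[2)] If $e\in X'$, match $v$ to $e^-(X'')$, and use $\pi[X',e]$ and $\pi[X'',e^-(X'')]$.
\end{itemize}
Let $X_0$ be the whole list, and fix a valley $e_0$ minimizing $S$. We take $\pi=\pi[X_0,e_0]$, with $\theta$ uniform on $[0,1]$.

Reflecting time exchanges $A$ with $B$ and $\sigma$ with $\bs$, and replaces $z,\theta,\tau$ by $1-z,1-\theta,-\tau$. It preserves the construction, \eqref{eq:ode}, and \eqref{eq:tilt}. It therefore suffices to prove \eqref{eq:right}.

\emph{Step 2: a potential.} Fix $s\le g$. Let $\eta(v)=B(g-v)^+$ for $v\ge s$, and let $\eta(v)=0$ otherwise. With $\rho=\gamma(1-z)$, define
\[
\phi_v(w)=\min\{\rho(S_\sigma(v)-S_\sigma(w)),\ (1-\theta)\eta(v)\},\qquad\Psi(\theta)=\sum_v\phi_v(\pi(v)).
\]
Write $w=\pi(v)$ and $H=S_\sigma(v)-S_\sigma(w)$. Suppose first that $w<v$. For $S_\sigma$, the valley $w$ is no higher than the left neighbor of $v$, so $\sigma\le A$ gives $H\ge0$. If $w>v$, then $\bs\le B$ similarly gives $S_{-\bs}(w)\le S_{-\bs}(v)$, that is, $H\ge\kappa(w-v)$. In both cases, \eqref{eq:ode} shows that
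\[
\frac d{d\theta}(\rho H)=-\frac H\kappa-A(v-w)\le-\delta_v
\]
as long as $\pi$ does not change. Hence $\dot\Psi\le-\sum_v\min\{\delta_v,\eta(v)\}$ almost everywhere. Also $\Psi(1^-)=0$. It remains to show that $\Psi$ has no upward jumps and that $\Psi(0^+)\le\gamma B|[s,g]|_\downarrow$.

\emph{Step 3: an exchange inequality.} Fix $\theta$ and the three orders. We have
\[
\phi_v(w)=(1-\theta)\eta(v)-(\rho S_\sigma(w)-c_v)^+,\qquad c_v=\rho S_\sigma(v)-(1-\theta)\eta(v).
\]
Say that $v$ \emph{dominates} $v'$ if $v<v'$ and $S_\tau(v)\ge S_\tau(v')$. In this case $\eta(v)-\eta(v')\le B(v'-v)$, so \eqref{eq:tilt} gives
\[
c_v-c_{v'}\ge[\rho(\sigma-\tau)-B(1-\theta)](v'-v)\ge0 .
\]
Consequently,
\begin{equation}\label{eq:monge}
\phi_v(w)+\phi_{v'}(w')\le\phi_v(w')+\phi_{v'}(w)\quad\text{if $v$ dominates $v'$ and $S_\sigma(w)\le S_\sigma(w')$.}
\end{equation}
This also holds for an artificial peak $v$ with $\phi_v\equiv0$, which we regard as dominating every peak.

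Let $\Phi[X,e]$ be the sum of $\phi_{v'}(w)$ over the pairs $(v',w)$ of $\pi[X,e]$. Suppose that $v$ dominates all peaks of $X$, and that $e$ minimizes $S_\zeta$ over the valleys of $X$ for some $\zeta\in(-\bs,\sigma]$. We claim that
\begin{equation}\label{eq:switch}
\phi_v(e)+\Phi[X,e]\le\phi_v(e^-(X))+\Phi[X,e^-(X)].
\end{equation}
We use induction on the size of $X$, the case of one valley being trivial. Split $X=(X',v',X'')$ at its highest peak. By \eqref{eq:mono}, $e\ge e^-(X)$. If both valleys lie in the same sub-block, the claim follows from the claim for that sub-block. Otherwise $e^-(X)=e^-(X')$ and $e\in X''$. Let $e'=e^+(X')$. Then $S_\sigma(e)\le S_\sigma(e')$ by \eqref{eq:mono}, and \eqref{eq:monge} gives
\begin{align*}
\phi_v(e)+\Phi[X,e]&=\phi_v(e)+\phi_{v'}(e')+\Phi[X',e']+\Phi[X'',e]\\
&\le\bigl(\phi_v(e')+\Phi[X',e']\bigr)+\bigl(\phi_{v'}(e)+\Phi[X'',e]\bigr).
\end{align*}
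Since $v'$ dominates the peaks of $X''$, the induction hypothesis applies to both brackets. This proves \eqref{eq:switch}.

Next let $v<v'$ be peaks, let $X$ be a block between them whose peaks are dominated by $v$, and let $w\notin X$ be a valley. Suppose that $v$ is matched to $e^-(X)$, that $v'$ is matched to $w$, and that $X$ uses $\pi[X,e^-(X)]$. The \emph{exchange} $(v,v',X,w)$ matches $v$ to $w$ and $v'$ to $e^+(X)$, and uses $\pi[X,e^+(X)]$ on $X$. By \eqref{eq:monge}, and by \eqref{eq:switch} with $e=e^+(X)$, it does not increase $\Psi$ in either of the following cases:
\begin{itemize}
\item[(i)] $S_\sigma(w)=S_\sigma(e^+(X))$;
\item[(ii)] $S_\sigma(w)\le S_\sigma(e^+(X))$ and $v$ dominates $v'$.
\end{itemize}

\emph{Step 4: the jumps.} Fix $\theta\in(0,1)$ at which there are ties. We pass from the orders just before $\theta$ to those just after it by adjacent transpositions of tied elements. In each transposition, the element that is later in time becomes the lower one. We show that each transposition either leaves $\pi$ unchanged or performs one of the above exchanges.

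\begin{itemize}
\item[1)] \emph{Valleys $a<b$ are transposed in the order for $S_\sigma$.} The recursion changes only if some peak $v'$ was matched to $a=e^+(X)$, where the block $X$ on its left contains $b$. There is at most one such peak, and it is now matched to $b$. Inside $X$, nothing changes until a peak $v$ separates $a$ from $b$, in a block $(X_1,v,X_2)$. The partner of $v$ changes from $e^-(X_2)$ to $e^+(X_1)=a$, and $b=e^+(X_2)$. This is the exchange $(v,v',X_2,a)$, and (i) holds.

\item[2)] \emph{Valleys $a<b$ are transposed in the order for $S_{-\bs}$.} In the same way, a change occurs only if the partner $e^-(X)$ of some peak $v$ moves from $a$ to $b$. Let $v'$ separate these valleys in a block $(X_1,v',X_2)$ of the recursion on $X$. Then $a=e^-(X_1)$, and the partner of $v'$ changes from $e^-(X_2)=b$ to $e^+(X_1)$. This is the exchange $(v,v',X_1,b)$. The peak $v$ dominates all peaks of $X$, and (ii) follows from \eqref{eq:mono}.

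\item[3)] \emph{Peaks $v<v'$ are transposed.} The recursion changes only if they are the two highest peaks of one of its blocks, say $(X_1,v,X_2,v',X_3)$. Then $v$ dominates $v'$ and the peaks of $X_2$. Let $e$ be the valley left out of the matching on this block.
\begin{itemize}
\item[(a)] If $e\in X_2$, the matching does not change.
\item[(b)] If $e\in X_3$, let $w=e^+((X_1,v,X_2))$. Nothing changes if $w\in X_2$. If $w\in X_1$, the change is the exchange $(v,v',X_2,w)$, and (ii) holds by the choice of $w$.
\item[(c)] If $e\in X_1$, let $w=e^-((X_2,v',X_3))$. Nothing changes if $w\in X_2$. If $w\in X_3$, the change is the exchange $(v,v',X_2,w)$, and (ii) follows from \eqref{eq:mono}.
\end{itemize}
\end{itemize}
Thus $\Psi$ has no upward jumps.

\emph{Step 5: the initial value.} Take $\theta=0$, with the orders that hold just after $0$. Since $\bs=B$, the valley $e^-(X)$ is the leftmost one in every block. Hence $\pi[X_0,w_0]$ matches each $v_i$ to $w_i$. Apply \eqref{eq:switch} to $X_0$ and $e_0$, with $\zeta=0$ and the artificial peak. As $\rho(B+\sigma)=\gamma\bs=\gamma B$, we obtain
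\[
\Psi(0^+)\le\sum_{v_i\ge s}\min\{\gamma B(w_i-v_i),\ B(g-v_i)^+\}\le\gamma B\,|[s,g]|_\downarrow .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:upper}
For all parameter values, $\gap_2\le\gamma(r)$.
\end{theorem}

\begin{proof}
Take a point of $Q_2$. We verify \eqref{eq:test} with $\gamma'=\gamma$. Given a binary $Z$, let the peaks and the valleys be the periods with $Z_t-Z_{t-1}=1$ and $-1$, respectively. If there are no peaks, \eqref{eq:test} follows from $p\ge0$. If the list begins or ends with a peak, add a dummy valley $w$ on that side, with $p_w=0$, so far outside the horizon that $d(w,v)\ge R$ for all peaks $v$. Let $\pi$ be given by Proposition \ref{prop:match}. By $p\ge0$ and \eqref{eq:pair},
\[
\sum_t(Z_t-Z_{t-1})p_t\le\E\sum_v(p_v-p_{\pi(v)})\le\sum_I\lambda_I\,\E\sum_v\min\{\delta_v,h_I(v)\}.
\]
Fix $I$, and write $h=h_I$ and $E=E^I$. We show that the last expectation is at most $\gamma\Gamma_I(Z,E)$.

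For each $g\in\R$ there are $g_1\le g\le g_2$ such that
\begin{equation}\label{eq:cover}
A(g-g_1)+B(g_2-g)=h(g),\qquad h(t)\le B(g_2-t)^++A(t-g_1)^+\quad\text{for all }t .
\end{equation}
If $h(g)=B(\beta-g)^+$, take $g_1=g$ and $g_2=\max\{g,\beta\}$. The case $h(g)=A(g-\alpha)^+$ is symmetric. If $h(g)=R$, take $(g_1,g_2)=(g-R/A,g)$ when $A\le B$, and $(g,g+R/B)$ otherwise.

View $Z_t$ and $E_t$ as the values of step functions on $(t,t+1)$, extended as constants beyond the horizon. Then $Z=0$ on each $(w_{i-1},v_i)$ and $Z=1$ on each $(v_i,w_i)$. Therefore
\begin{equation}\label{eq:budget}
\Gamma_I(Z,E)\ge B\,|\{E=0\}|_\downarrow+A\,|\{E=1\}|_\uparrow+\sum_gh(g),
\end{equation}
where $g$ runs over the upward jumps of $E$. Cut the line at the downward jumps of $E$, and let $[s,s']$ be one of the pieces, possibly unbounded. If it contains an upward jump $g$, then \eqref{eq:cover}, \eqref{eq:right}, and \eqref{eq:left} give
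\begin{align*}
\E\sum_{s\le v\le s'}\min\{\delta_v,h(v)\}&\le\gamma B\,|[s,g_2]|_\downarrow+\gamma A\,|[g_1,s']|_\uparrow\\
&\le\gamma\bigl(B\,|[s,g]|_\downarrow+A\,|[g,s']|_\uparrow+h(g)\bigr).
\end{align*}
If $E=0$ on the whole piece, then $s'=\infty$, and letting $g\to\infty$ in \eqref{eq:right} gives the bound $\gamma B|[s,\infty)|_\downarrow$. The case $E=1$ is symmetric. Summing over the pieces and using \eqref{eq:budget} proves \eqref{eq:test}. Propositions \ref{prop:fiber} and \ref{prop:level} complete the proof.
\end{proof}

\begin{remark}
The proof allows $R$, $\alpha$, and $\beta$ in \eqref{eq:h} to differ among the summands. It therefore applies to any fleet with a common ratio $r$ and arbitrary fixed schedules. If a profile of total generation above the minimum level can be met on every pair of periods, then $1/\gamma(r)$ times that profile can be met on the whole horizon.
\end{remark}

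\section{A Matching Lower Bound for Any Number of Generation Variables}\label{sec:lower}

We first construct a pair of martingales. One will prescribe the signs of an alternating sum, and the other the slopes of a generation profile. For $\xi\in[-B,A]$, let
\[
\mu(\xi)=\min\{A(B+\xi),\,B(A-\xi)\}.
\]

\begin{proposition}\label{prop:mart}
Let $\gamma'<\gamma(r)$. There are integers $N,\nu$, numbers $0=\omega_0<\dots<\omega_N=1$, and a martingale $(\xi_j,F_j)_{j=0}^N$ on the $\nu$-ary tree of depth $N$ with equally likely children, such that $\xi_j\in[-B,A]$, $F_j\in\omega_j[-B,A]$, and
\begin{equation}\label{eq:mart}
\E\,\xi_NF_N>\gamma'\sum_{j=0}^{N-1}(\omega_{j+1}-\omega_j)\,\E\,\mu(\xi_j).
\end{equation}
\end{proposition}

\begin{proof}
We use the functions of Section \ref{sec:upper} to define a Markov process in continuous time $\omega\ge1$. Its state consists of $z\in[z_0,z_1]$ and a sign, and it evolves as follows.
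\[
\begin{array}{c|cccc}
\text{sign}&dz/d\omega&\text{rate of sign change}&\xi&F\\\hline
+&(1-z)/\omega&A/\omega&\sigma&A\omega\\
-&-z/\omega&B/\omega&-\bs&-B\omega
\end{array}
\]
The state, $\xi$, and $F$ are frozen once $z$ reaches $z_0$ or $z_1$. From then on, $\mu(\xi)=0$ and $\xi=\theta-B$. We start at an interior value of $z$, with sign $+$ with probability $B$. Thus $\E F=0$ at time $1$.

Define $\psi_+=\int_\theta^1z\,d\theta$ and $\psi_-=\int_0^\theta(1-z)\,d\theta$, and let $\psi$ be the one selected by the current sign. It vanishes after freezing. By \eqref{eq:foc} and \eqref{eq:Y}, $\int_0^1z\,d\theta=A+Y(0)-Y(1)=\gamma z_0$. Hence $B\psi_++A\psi_-=Y$, because the two sides have the same derivative and agree at $\theta=0$.

We claim that the four processes
\[
\xi,\qquad F,\qquad\omega\psi,\qquad M=\omega\mu(\xi)+\frac{(\theta-B)F}\gamma-\int_1^\omega\mu(\xi)
\]
are martingales. They are bounded on bounded time intervals and constant after freezing. By Dynkin's formula \cite{D}, it suffices to check that their drifts vanish before freezing. Using \eqref{eq:ode}, the drifts are as follows.
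\[
\begin{array}{c|cc}
&\text{sign }+&\text{sign }-\\\hline
\xi&(A\kappa-A\kappa)/\omega&(-B\kappa+B\kappa)/\omega\\
F&A-A&-B+B\\
\omega\psi&\psi_+-Y+A(\psi_--\psi_+)&\psi_--Y+B(\psi_+-\psi_-)\\
M&-AB\kappa+A(B\sigma-A\bs)+A\bs\quad&-AB\kappa+B(A\bs-B\sigma)+B\sigma
\end{array}
\]
All entries are zero, since $\kappa=\sigma+\bs$ and $A+B=1$.

Up to positive constants, $\psi$ and $\mu(\xi)$ are both comparable to $1-\theta$ when the sign is $+$, and to $\theta$ when it is $-$. Moreover, $|\theta-B-\xi|=O(\psi)$. Since $\E[\omega\psi]$ is a positive constant, $\E\mu(\xi)$ is of order $1/\omega$. Since $\E M$ is constant, at time $\Omega$ we have
\[
\E\,\xi F=\gamma\int_1^\Omega\E\,\mu(\xi)\,d\omega+O(1),
\]
and the integral tends to infinity with $\Omega$.

Choose $\Omega$ large, and sample the process on a fine grid $1=\omega_1<\dots<\omega_N=\Omega$. Add $\omega_0=0$ and $(\xi_0,F_0)=(\E\xi_1,0)$. The term $j=0$ in \eqref{eq:mart} is at most $1$, and the other terms form a Riemann sum for the integral. So \eqref{eq:mart} holds, and it still holds after all $\omega_j$ and $F_j$ are divided by $\Omega$.

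Finally, generate the sampled Markov chain from independent uniform random variables, one for each step. Replace $(\xi_j,F_j)$ by its conditional expectation given the first $i$ binary digits of each of the first $j$ variables. This is a martingale on a tree with $\nu=2^i$, and it obeys the same bounds. It converges to the sampled process in $L^2$ as $i\to\infty$, so \eqref{eq:mart} holds for large $i$.
\end{proof}

We turn this martingale into a generation profile by repeating each level many times inside the preceding one, as in the construction of laminates \cite{M}. Any $m$ periods then meet only a small fraction of the repetitions.

\begin{theorem}\label{thm:lower}
Fix $r$, $L$, $\ell$, and $\gamma'<\gamma(r)$. There is a constant $N_0$ such that, for every $m\ge2$, we have $\gap_m\ge\gamma'$ whenever $\min\{T,R\}\ge m^{N_0}$.
\end{theorem}

\begin{proof}
We may assume $\gamma'\ge1$. Take the martingale of Proposition \ref{prop:mart}, put $\lambda_j=\omega_{j+1}-\omega_j$, and let $0<\epsilon<\min\{A,B\}$. In this proof the periods are numbered from $0$. A \emph{step} is a pair $(t,t+1)$, and the slope of a function on it is its increment.

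\emph{Step 1: cells and schedules.} To each node of depth $j$ we assign a \emph{cell} $[0,\Lambda_j]$, starting with $\Lambda_N=\lceil1/\epsilon\rceil$. For $j<N$, a \emph{round} consists of the cells of the $\nu$ children, placed end to end. Its length is $W_j=\nu\Lambda_{j+1}$. The cell of the node consists of a left margin, $n$ rounds, and a right margin. Each margin has length $\ell+L+\lceil2mW_j/\min\{A,B\}\rceil$.

We choose $n=O(m/\epsilon)$ so that $0<m/(n-m)\le\epsilon$ and the margins occupy at most a fraction $\epsilon$ of each cell. Then $\Lambda_0\le\Lambda_N(2n\nu)^N$. Once $\epsilon$ is fixed, this is less than $m^{N_0}$ for a constant $N_0$. So the root cell fits into the horizon, and $R\ge\Lambda_0$.

For $j<N$, let schedule $j$ be online on the part $[\ell,\Lambda_j-\ell]$ of every cell of depth $j$, and offline elsewhere. It satisfies the minimum-up/-down times. Let $(y,u)$ be the combination of these schedules with weights $\lambda_j$. Any two of the online intervals are nested or disjoint, so this representation is uncrossed.

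\emph{Step 2: the profile.} For a node of depth $j$, put $G=(1-\epsilon)F_j$. We define a function $f$ on its cell, with $f(0)=0$ and $f(\Lambda_j)=G\Lambda_j$. At a leaf, $f(t)=Gt$.

At any other node, let $\tilde f(0)=0$, give $\tilde f$ slope $G$ on the margins, and give it the slopes of the children's functions on their cells. By the martingale property, $\tilde f$ increases by $GW_j$ over each round. Let $\chi$ be zero on $[0,\ell]$ and on $[\Lambda_j-\ell,\Lambda_j]$, equal to $2mW_j$ on the rounds, and linear in between. Its slopes lie in $[-B,A]$. Set $f=\tilde f+\lambda_j\chi$.

Let $p$ be the function of the root, extended by zero. All its slopes have absolute value at most $2$.

\emph{Step 3: the point $(\Cl y+p,y,u)$ lies in $Q_m$.} We prove the following by downward induction on $j$. For a cell of depth $j$ and a set $J$ of at most $m$ of its periods, there are functions $q,p^j,\dots,p^{N-1}$ on the cell such that
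\[
f=q+\sum_{i\ge j}\lambda_ip^i\quad\text{on }J,
\]
each $p^i$ is feasible for schedule $i$, the slopes of $q$ lie in $\omega_j[-B,A]$, and $q=f$ at both ends of the cell. At the root, $\omega_0=0$ forces $q=0$, which gives the assertion of this step.

At a leaf, take $q=f$. At any other node, assign each point of $J$ that lies in a round to one child cell containing it. Mark the $m'\le m$ rounds that receive a point, and apply the induction hypothesis to all child cells of the marked rounds. Outside these rounds, set $p^i=0$ for $i>j$. Let $\tilde q(0)=0$, give $\tilde q$ the slopes of the children's functions $q$ on the marked rounds, and give it slope $G$ elsewhere. Then
\[
f=\tilde q+\lambda_j\chi+\sum_{i>j}\lambda_ip^i\quad\text{on }J .
\]
Let $\chi'$ vanish on the margins, have the slopes of $\tilde q/\omega_{j+1}$ on the marked rounds, and have slope $-m'G/((n-m')\omega_{j+1})$ on the other rounds. These increments add up to zero, so $\chi'$ is well defined. Its slopes lie in $[-B,A]$, and its total variation is at most $2mW_j$. Put
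\[
p^j=\chi+\chi',\qquad q=\tilde q-\lambda_j\chi' .
\]
Then $0\le p^j\le4mW_j\le R$, the slopes of $p^j$ lie in $[-B,A]$, and $p^j$ vanishes outside $(\ell,\Lambda_j-\ell)$. So $p^j$ is feasible for schedule $j$. On the marked rounds, the slopes of $q$ are $\omega_j/\omega_{j+1}$ times those of $\tilde q$. Elsewhere they equal $G$ times a factor in $[1,1+\epsilon]$. In both cases they lie in $\omega_j[-B,A]$, which completes the induction.

\emph{Step 4: a violated inequality.} In each leaf cell, label $\lfloor(B+\xi_N)\Lambda_N\rfloor$ steps ``up.'' Label all other steps of the horizon ``down.'' Let $c\cdot p'$ be the sum of the slopes of $p'$ over the up steps. Leaf cells cover at least a fraction $1-N\epsilon$ of every cell, and all leaves below the node of that cell occur equally often. Hence a cell of depth $j$ has a fraction $B+\xi_j+O(\epsilon)$ of up steps. Since $\E F_N=0$, we also have
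\[
c\cdot p=\Lambda_0\bigl(\E(B+\xi_N)F_N+O(\epsilon)\bigr)=\Lambda_0\bigl(\E\,\xi_NF_N+O(\epsilon)\bigr).
\]
The constants in $O(\epsilon)$ depend only on $N$.

Let $I$ be the online interval of schedule $j$ in a cell of depth $j$, and let $p'\in D_I$. The slopes of $p'$ vanish outside the cell and add up to zero. Thus $c\cdot p'$ is at most $A$ times the number of up steps in the cell, and also at most $B$ times the number of its down steps. That is, $c\cdot p'\le\Lambda_j(\mu(\xi_j)+O(\epsilon))$. By Proposition \ref{prop:fiber}, every point $(\Cl y+p',y,u)$ of $\conv(P)$ satisfies
\[
c\cdot p'\le\Lambda_0\Bigl(\sum_{j<N}\lambda_j\,\E\,\mu(\xi_j)+O(\epsilon)\Bigr).
\]
By \eqref{eq:mart}, the vector $p/\gamma'$ violates this inequality for a sufficiently small $\epsilon$ that does not depend on $m$.
\end{proof}

\begin{proposition}\label{prop:values}
We have $\gamma(1)=1/(1-\sin\varphi)$, where $\varphi=\cos\varphi$. Moreover, $\gamma(r)=\gamma(1/r)$, and $\gamma(r)\sim r/\ln r$ as $r\to\infty$.
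\end{proposition}

\begin{proof}
The substitution $z\mapsto1-z$ gives the symmetry. For $r=1$, write $z_1=1-z_0=(1+\sin\varphi)/2$. The expression in \eqref{eq:gamma} becomes $\varphi\cos\varphi/(1+\sin\varphi)$. By \eqref{eq:foc}, it equals $1-\sin\varphi$ at the maximum, which gives $\varphi=\cos\varphi$.

For $r\to\infty$, substitute $w=z/(1-z)$. The expression becomes $K\int w^{A-1}(1+w)^{-1}dw$, with limits $(K/B)^{1/B}$ and $(A/K)^{1/A}$. For $K=A$, it is $(1+o(1))A\ln(1/A)$. For general $K$, splitting the integral at $w=1$ bounds it by $(K/B)(1+\ln(B/K))$. This bound increases with $K$ on $(0,B]$, and $K\le A^BB^A=(1+o(1))A$. Hence $1/\gamma(r)\sim A\ln(1/A)\sim(\ln r)/r$.
\end{proof}

\section{Gap Results for Generators with Fast Ramping}\label{sec:fast}

Theorem \ref{thm:lower} requires both ramp rates to be small relative to the capacity. We now treat the other regime, which contains the cases considered in \cite{PG17}. Let $k=\max\{1,R/\min\{A,B\}\}$.

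\begin{theorem}\label{thm:fast}
For every $m\ge1$, we have $\gap_m\le1+(k-1)/m$. If $\max\{A,B\}\ge R$, then $\gap_2=1$.
\end{theorem}

\begin{proof}
We again verify \eqref{eq:test}, with peaks, valleys, and step functions as in Theorem \ref{thm:upper}, but without dummy valleys. An \emph{assignment} matches some peaks $v$ to distinct neighboring valleys $w$, at cost $d(w,v)$, and charges $h_I(v)$ for every other peak. We first find an assignment of cost at most $\Gamma_I(Z,E)$, where $E=E^I$.

Consider the two maximal intervals of constant $Z$ that meet at a peak $v$. If $E\ne Z$ throughout one of them, that interval is bounded. We match $v$ to its other endpoint, and the cost is the contribution of this interval to $\Gamma_I$. Otherwise $E$ has an upward jump $g$ in the interior of the union of the two intervals, with $E\ne Z$ between $g$ and $v$. These terms of $\Gamma_I$ contribute $h_I(g)+d(g,v)\ge h_I(v)$, and we leave $v$ unmatched. If a valley $w$ is chosen from both sides, then $E$ jumps upward at $w$. We release one of the two peaks and pay for it using $h_I(v)\le h_I(w)+d(w,v)$. No term of $\Gamma_I$ is used twice.

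Now cut the list of peaks and valleys after every $m$th element, with a uniformly random offset. On each group, a vector $p$ from $Q_m$ agrees with a vector of $\sum_I\lambda_ID_I$. By \eqref{eq:pair}, the left side of \eqref{eq:test} is at most the $\lambda$-weighted cost of the assignments, provided that each separated pair $(v,w)$ is charged $h_I(v)\le k\,d(w,v)$. A pair is separated with probability $1/m$. Taking expectations proves the first statement.

If $B\ge R$, matching a peak $v$ to the right costs at least $h_I(v)$. So every assignment charges $v$ at least $\min\{d(w,v),h_I(v)\}$, where $w$ is its left neighbor, or at least $h_I(v)$ if it has none. Pairing each peak with its left neighbor therefore proves \eqref{eq:test} for $Q_2$ with $\gamma'=1$. The case $A\ge R$ is symmetric.
\end{proof}

\begin{remark}
Theorem \ref{thm:fast} confirms that one generation variable per inequality suffices for $k=1$, and that two suffice for $P^U$ and $P^D$. For $k=m=2$, its bound $3/2$ is attained. Let $A=B=1/2$, $R=1$, $\Vu^\pm=\Cl$, $T=5$, $L=4$, and $\ell=1$. Give weight $1/2$ to each of the schedules that are online on $[1,4]_\Z$ and on $[2,5]_\Z$. These intervals do not cross, so Proposition \ref{prop:fiber} gives $p_2-p_3+p_4\le1/2$ on $\conv(P)$ for this $(y,u)$. The vector $p=\frac14(2,2,1,2,2)$ gives the value $3/4$. On any two periods, however, it agrees with one of the feasible vectors $\frac14(2,2,2,2,2)$, $\frac14(2,2,1,1,2)$, and $\frac14(2,1,1,2,2)$. In particular, the description in \cite[Theorem 2]{PG17}, which uses at most two generation variables per inequality, cannot be complete for $L=4$.
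\end{remark}

\section{Conclusions}\label{sec:conclusion}

The valid inequalities with two generation variables approximate the unit commitment polytope within a factor $\gamma(r)$ that depends only on the ratio of the ramp rates. This factor is best possible for every $r$ and all minimum-up/-down times. It remains the worst-case gap when $k^{o(1)}$ generation variables are allowed, where $k$ is the number of periods needed to cross the operating range, whereas the gap tends to one when $m/k\to\infty$. The exact gap between these two ranges, and the case $\Vu^\pm>\Cl+V^\pm$, are left open.

\end{document}
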